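# The Cauchy length as the exact threshold for superlinear convergence of a nonmonotone trust region method with adaptive radius

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; Trust region method; Adaptive radius; Nonmonotone technique; Global convergence; Superlinear convergence

**Abstract.** We strengthen the global convergence theorem of Ahookhosh and Amini (2010) for their nonmonotone trust region method with adaptive radius. We assume a bounded level set, bounded model Hessians, a first trial radius comparable to the gradient norm, and exact solution of the subproblems. The conclusion $\|g_k\|\to0$ is then supplemented by a two-sided estimate of $\|g_k\|$ that holds at every iteration and needs neither convexity nor a nonsingular Hessian. If the model errors vanish and the ratio of the first radius to the length of the unconstrained Cauchy step tends to $\theta$, then $\|g_k\|^{1/k}\to\max\{1-\theta,0\}$. In this setting a radius equal to the Cauchy length already gives R-superlinear convergence, although the constraint may be active at every iteration. We apply this to non-isolated minimizers satisfying the Polyak–Łojasiewicz inequality, and to the BFGS version of the method on uniformly convex functions with Lipschitz Hessian near the solution. An example shows that the upper bound on the radius cannot be omitted, even from the original theorem.

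## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ has continuous second derivatives. The notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $r_+=\max\{r,0\}$.
- $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$. The values of $f,g,H$ at $x_k$ are $f_k,g_k,H_k$, and $B_k$ is a symmetric model of $H_k$.
- $R_B(v)=v^TBv/\|v\|^2$ is the Rayleigh quotient, and $R_k=R_{B_k}(g_k)$.

A trust region method obtains its trial steps from the subproblem

$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\delta,\tag{2}$$

and compares the change in $f$ with the predicted reduction $\mathrm{pred}=-m_k(d)$.

Adaptive methods compute the radius from the current data instead of inheriting it from the previous iteration. Following Zhang, Zhang and Liao [1], Shi and Guo [2] chose a direction $q_k$ with

$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|,\qquad \tau\in(0,1),\tag{3}$$

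and started iteration $k$ from the radius

$$\Delta_k=-\frac{g_k^Tq_k}{q_k^T\hat B_kq_k}\,\|q_k\|.\tag{4}$$

Here $\hat B_k=B_k+i_kI$, and $i_k$ is the least nonnegative integer for which the denominator is positive. Ahookhosh and Amini [3] combined (4) with the nonmonotone rule of Grippo, Lampariello and Lucidi [4]. Their main result [3, Theorem 3.4] is that $\|g_k\|\to0$. They obtain superlinear and quadratic rates only for the Newton-type choice $q_k=-B_k^{-1}g_k$, although they also test $q_k=-g_k$.

This restriction comes from the usual proof of fast convergence, in which the Newton step is shown to lie eventually inside the trust region [5, Chapter 6]. The recent study of radius rules by Rieussec and Bastin [6] follows the same route. It shows that a radius capped by a fixed multiple of $\|g_k\|$ becomes inactive only if the multiple exceeds a constant depending on the solution. For non-isolated minimizers, Rebjock and Boumal [7] prove superlinear convergence with truncated conjugate gradient steps whose model gradient is $O(\|g_k\|^{1+\epsilon})$. They also explain why exact subproblem solutions can fail to stay near such minimizers. Another line of work relaxes the bound on $B_k$ [8]; we do not pursue it.

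None of these arguments gives a fast rate for $q_k=-g_k$. If $R_k>0$, this choice makes $\Delta_k=\|g_k\|/R_k$, the length of the unconstrained Cauchy step, which we call the *Cauchy length*. For positive definite $B_k$ it is smaller than the length of the Newton step unless $g_k$ is an eigenvector.

We show that the Cauchy length, and not the Newton length, determines the rate. Put

$$\theta_k=\Delta_kR_k/\|g_k\|.\tag{5}$$

Our results assume exact solutions of (2) and are as follows.

1. Under the hypotheses used in the proof of [3, Theorem 3.4], we bound $\|g_k\|$ above and below by products of the factors $1-\theta_j$, corrected by the model errors (Theorem 3.3). If these errors vanish and $\theta_k\to\theta$, then $\|g_k\|^{1/k}\to(1-\theta)_+$ (Corollary 3.4). We assume neither convexity, nor nonsingularity, nor convergence of $\{x_k\}$.
2. Let $q_k=-g_k$ and $B_k-H_k\to0$. Any limit point that is a local minimizer satisfying the Polyak–Łojasiewicz inequality attracts the whole sequence R-superlinearly (Theorem 3.5).
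3. Let $f$ be uniformly convex, with Lipschitz Hessian near the solution. With BFGS matrices and $\theta_k\ge1$, the method converges R-superlinearly from every starting point, with no assumed bound on $B_k$ (Theorems 4.1 and 4.2).
4. Let $q_k=-g_k$ and $B_k=H_k$, with $H$ locally Lipschitz and $\liminf R_k>0$. Then the gradients converge Q-superlinearly. Either the order is at least $3/2$, or $\|g_k\|^{1/k^2}$ tends to a ratio of two eigenvalues of the limiting Hessian (Theorem 4.3).

The mechanism is that a boundary step acts on the gradient as a step of inverse iteration, which does not increase the Rayleigh quotient [9]. We show that any shortfall in the reduction of the gradient is paid for by a decrease of this quotient.

The closest precedent we know for the rate in item 4 is due to Higham [10]. He obtained geometrically decreasing error ratios for a Levenberg–Marquardt method in which the damping parameter is updated directly. Here no rule reduces the multiplier; its decay comes from the rotation of the gradient.

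Section 2 states the algorithm and its basic properties. Section 3 contains the global theorem, and Section 4 the finer rate results. Section 5 gives examples, and Section 6 concludes.

## 2. The algorithm

Fix an integer $N\ge0$ and let $f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j}$.

**Algorithm 2.1** (Ahookhosh and Amini [3]).

Step 1. Choose $x_0$, a symmetric $B_0$, and $\mu,\rho\in(0,1)$. Set $k=0$.

Step 2. If $g_k=0$, stop. Otherwise choose $q_k$ with $g_k^Tq_k<0$, compute $\Delta_k$ by (4), and set $p=0$.

Step 3. Compute a global solution $d$ of (2) with $\delta=\rho^p\Delta_k$.

Step 4. Test whether
$$f_{l(k)}-f(x_k+d)\ge\mu\,\mathrm{pred}.\tag{6}$$
If not, increase $p$ by one and return to Step 3.

Step 5. Set $d_k=d$, $\delta_k=\delta$ and $x_{k+1}=x_k+d_k$. Choose $B_{k+1}$, increase $k$ by one, and return to Step 2.

We write $\hat d_k$ for the first trial step, that is, the one with $p=0$, and $\mathrm{pred}_k=-m_k(d_k)$. Throughout we suppose that the algorithm does not stop, since otherwise it has found a stationary point.

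The inner loop is finite, because $(f_k-f(x_k+d))/\mathrm{pred}\to1$ as $\delta\to0$. By (6),

$$f_{k+1}\le f_{l(k)}-\mu\,\mathrm{pred}_k.\tag{7}$$

Hence $\{f_{l(k)}\}$ is nonincreasing, and the iterates remain in $L(x_0)=\{x:f(x)\le f_0\}$. We use the following assumptions.

**(H1)** $L(x_0)$ is bounded.

**(H2)** $\{B_k\}$ is bounded.

**(H3)** $\Delta_k/\|g_k\|$ is bounded above and bounded away from zero.

Under (H1)–(H3) all trial points lie in a compact set. We can therefore fix $0<m\le M$ such that, for every $k$,

$$\frac{\|g_k\|}{M}\le\Delta_k\le\frac{\|g_k\|}{m},\qquad \|B_k\|,\|B_{k+1}\|\le M,\qquad \|H(x)\|\le M\ \text{ if }\|x-x_k\|\le\Delta_k.\tag{8}$$

We put $\kappa=M/m$. Note that (8) gives $\|g_{k+1}\|\le(1+\kappa)\|g_k\|$ and $|\theta_k|\le\kappa$.

**Remark 2.1.** The lower bound in (H3) follows from (3) and (H2). The upper bound follows from $q_k^T\hat B_kq_k\ge m\|q_k\|^2$. An inequality of this kind, with a constant independent of $k$, is used in [3, Lemma 3.1], although it is not listed as a hypothesis there. Example 5.3 shows that $\|g_k\|\to0$ can fail without it.

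A global solution $d$ of (2), with data $g,B,\delta$, has a multiplier $\lambda\ge0$ such that [11]

$$(B+\lambda I)d=-g,\qquad B+\lambda I\succeq0,\qquad\lambda(\delta-\|d\|)=0.\tag{9}$$

**Lemma 2.1.** *Let $g\ne0$, let $d$ and $\lambda$ satisfy (9) with $\|d\|\le\delta$, and put*

$$u=\frac d{\|d\|},\quad h=\frac{\|g\|}{\|d\|},\quad a=R_B(u),\quad w=Bu-au,$$

$$R=R_B(g),\quad\theta=\frac{\delta R}{\|g\|},\quad t=\frac{\|g+Bd\|}{\|g\|}.$$

*Then $\theta=R/h$ whenever $\lambda>0$, and*

$$h^2=(a+\lambda)^2+\|w\|^2,\qquad0\le a+\lambda\le h,\qquad\mathrm{pred}=\tfrac12(a+2\lambda)\|d\|^2,\tag{10}$$

$$R-a=\frac{(a+2\lambda)\|w\|^2+w^TBw}{h^2}\ge0,\tag{11}$$

$$h^2\le(a+\lambda)(R+\lambda),\tag{12}$$

$$1-\theta\le t=\frac\lambda h\le1-\frac ah.\tag{13}$$

**Proof.** If $\lambda>0$, then $\|d\|=\delta$, so $\theta=R/h$. Let $z=-g/\|d\|=(a+\lambda)u+w$. Since $w\perp u$ and $B+\lambda I\succeq0$, (10) follows.

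Using $w^TBu=\|w\|^2$, we get
$$z^TBz=(a+\lambda)^2a+2(a+\lambda)\|w\|^2+w^TBw.$$
Subtracting $ah^2$ gives the identity in (11). Its numerator equals $(a+\lambda)\|w\|^2+w^T(B+\lambda I)w$, which is nonnegative.

The Cauchy–Schwarz inequality for the form $B+\lambda I$ gives
$$h^2=z^T(B+\lambda I)u\le h\sqrt{(R+\lambda)(a+\lambda)},$$
which is (12).

Finally, $g+Bd=-\lambda d$, so $t=\lambda/h\le1-a/h$ by (10). By (11) and (12), $h\le R+\lambda$. If $\lambda>0$, this gives $t\ge1-R/h=1-\theta$. If $\lambda=0$, it gives $\theta\ge R/h\ge1$, so again $t\ge1-\theta$. $\square$

The quantities of Lemma 2.1 for the accepted step are denoted by $u_k,h_k,a_k,w_k,t_k,\lambda_k$. The symbol $\theta_k$ always refers to the first radius, as in (5).

**Remark 2.2.** If $q_k=-g_k$ and $R_k>0$, then $\theta_k=1$. If $B_k\succ0$ and $q_k=-(B_k+\sigma I)^{-1}g_k$ with $\sigma\ge0$, then $\theta_k\ge1$. Indeed, Lemma 2.1 with $d=q_k$, $\delta=\|q_k\|$ and $\lambda=\sigma$ gives
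$$\theta_k=\frac{(a+\sigma)R}{ah}\ge\frac{(a+\sigma)R}{a(R+\sigma)}\ge1.$$
Values $\theta_k<1$ also occur. For $B_k=I$, $\theta_k$ is the cosine of the angle between $q_k$ and $-g_k$.

**Lemma 2.2.** *Suppose that (H1)–(H3) hold, and put $\bar h=2M/(\rho(1-\mu))$. Then*
$$m\le h_k\le\bar h,\qquad\mathrm{pred}_k\ge\|g_k\|^2/(2\bar h).$$

**Proof.** Every trial step satisfies the Cauchy decrease bound [5]

$$\mathrm{pred}\ge\tfrac12\|g_k\|\min\{\delta,\|g_k\|/M\}.\tag{14}$$

Also $f(x_k+d)-f_k+\mathrm{pred}\le M\delta^2$. Hence (6) holds whenever $\delta\le(1-\mu)\|g_k\|/(2M)$. Since $\Delta_k\ge\|g_k\|/M$, we obtain $\delta_k\ge\|g_k\|/\bar h$, and (14) gives the bound on $\mathrm{pred}_k$.

If $\lambda_k>0$, then $h_k=\|g_k\|/\delta_k\le\bar h$. If $\lambda_k=0$, then $h_k\le M$. The bound $h_k\ge m$ follows from (8). $\square$

## 3. Convergence analysis

We measure the model error at iteration $k$ by

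$$\eta_k=\frac1m\max\{\eta_k',\eta_k''\},\qquad\eta_k'=\max_{0\le\zeta\le1}\frac{\|(H(x_k+\zeta\hat d_k)-B_k)\hat d_k\|}{\|\hat d_k\|}.\tag{15}$$

Here $\eta_k''=R_{B_{k+1}}(d_k)-R_{B_k}(d_k)$ if the first trial step is accepted, and $\eta_k''=0$ otherwise. If $B_{k+1}=H_{k+1}$, or if the secant equation $B_{k+1}d_k=g_{k+1}-g_k$ holds, then $\eta_k''\le\eta_k'$.

For a parameter $s\ge1$, define

$$W(r)=\exp\left(s\int_0^r\frac{d\zeta}{\max\{m,|\zeta|\}}\right),\qquad\Phi_B(v)=\|v\|\,W(R_B(v)),\qquad\Phi_B(0)=0,$$

and the constants

$$K_s=(e\kappa)^{2s},\qquad C_s=\frac{5s\kappa^2K_s}{1-\mu}.$$

On $[-M,M]$ the function $W$ is increasing, takes values in $[K_s^{-1/2},K_s^{1/2}]$, and has Lipschitz constant $sK_s^{1/2}/m$. If $\|B\|\le M$, then $\|\nabla R_B(v)\|\le2M/\|v\|$. Consequently $\Phi_B$ is Lipschitz on $\mathbb R^n$ with constant $(1+2s\kappa)K_s^{1/2}\le3s\kappa K_s^{1/2}$.

**Lemma 3.1.** *In the setting of Lemma 2.1, suppose that $\delta\le\|g\|/m$. Then*
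$$\Phi_B(g+Bd)\le\max\{1-\theta,1/s\}\,\Phi_B(g).$$

**Proof.** If $\lambda=0$, the left side is zero. Let $\lambda>0$, and put $F(r)=\max\{1-r/h,1/s\}$. We claim that $FW$ is nondecreasing.

This is clear for $r\ge h(1-1/s)$, where $F$ is constant. For $r<h(1-1/s)$,
$$(\ln FW)'(r)=\frac s{\max\{m,|r|\}}-\frac1{h-r}.$$
Recall that $h\ge m$. If $r\ge0$, then $h-r>h/s\ge\max\{m,r\}/s$. If $r<0$, then $h-r\ge\max\{m,|r|\}$. In both cases the derivative is nonnegative, which proves the claim.

Since $g+Bd=-\lambda d$, relations (13) and (11) give
$$\frac{\Phi_B(g+Bd)}{\|g\|}=tW(a)\le F(a)W(a)\le F(R)W(R).$$
Finally, $F(R)=\max\{1-\theta,1/s\}$. $\square$

**Lemma 3.2.** *Suppose that (8) holds at iteration $k$, and write $\Phi_k=\Phi_{B_k}(g_k)$. Then*

$$\Phi_{k+1}\le\big(\max\{1-\theta_k,1/s\}+C_s\eta_k\big)\Phi_k,\qquad\|g_{k+1}\|\ge(1-\theta_k-C_s\eta_k)_+\|g_k\|.\tag{16}$$

*Moreover, the first trial step is accepted if $\eta_k\le(1-\mu)/\kappa$.*

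**Proof.** We distinguish two cases.

(i) *The first trial step is accepted.* Then $g_{k+1}=-\lambda_kd_k+\xi_k$, where
$$\|\xi_k\|\le m\eta_k\|d_k\|\le\eta_k\|g_k\|.$$
The second inequality in (16) follows from (13).

We also have $\|\lambda_kd_k\|=\|g_k+B_kd_k\|\le2\kappa\|g_k\|$ and $R_{B_{k+1}}(d_k)\le a_k+m\eta_k$. The Lipschitz bounds for $\Phi_{B_{k+1}}$ and $W$ give
$$\begin{aligned}\Phi_{k+1}&\le\Phi_{B_{k+1}}(-\lambda_kd_k)+3s\kappa K_s^{1/2}\eta_k\|g_k\|\\&\le\Phi_{B_k}(-\lambda_kd_k)+5s\kappa K_s^{1/2}\eta_k\|g_k\|.\end{aligned}$$
Now apply Lemma 3.1 and the bound $\|g_k\|\le K_s^{1/2}\Phi_k$.

(ii) *The first trial step is rejected.* Since $f_{l(k)}\ge f_k$, Taylor's formula gives, for that step,

$$(1-\mu)\,\mathrm{pred}<\int_0^1(1-\zeta)\,\hat d_k^T\big(H(x_k+\zeta\hat d_k)-B_k\big)\hat d_k\,d\zeta\le\tfrac12m\eta_k\|\hat d_k\|^2.\tag{17}$$

By (14) and (8), $\mathrm{pred}\ge\|g_k\|^2/(2M)\ge m^2\|\hat d_k\|^2/(2M)$. Hence $\eta_k>(1-\mu)/\kappa$, which proves the last assertion.

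It follows that $C_s\eta_k\ge2\kappa K_s$. Both inequalities in (16) then hold, because $\Phi_{k+1}\le(1+\kappa)K_s\Phi_k$ and $1-\theta_k\le1+\kappa$. $\square$

We can now prove the main theorem.

**Theorem 3.3.** *Suppose that (H1)–(H3) hold. Then $\sum_k\|g_k\|^2<\infty$, and in particular $\|g_k\|\to0$. Moreover, for every $s\ge1$ and all $0\le i<k$,*

$$\prod_{j=i}^{k-1}(1-\theta_j-C_s\eta_j)_+\ \le\ \frac{\|g_k\|}{\|g_i\|}\ \le\ K_s\prod_{j=i}^{k-1}\Big(\max\Big\{1-\theta_j,\frac1s\Big\}+C_s\eta_j\Big).\tag{18}$$

**Proof.** The first assertion follows from a standard block argument for the rule of [4]. Divide the indices into blocks $I_J=\{J(N+1),\dots,J(N+1)+N\}$, and let $G_J=\min_{j\in I_J}\|g_j\|$. By (7) and Lemma 2.2,
$$f_{l((J+1)(N+1))}\le f_{l(J(N+1))}-\frac{\mu}{2\bar h}G_J^2.$$
Thus $\sum_JG_J^2<\infty$. For $j\in I_{J+1}$ we have $\|g_j\|\le(1+\kappa)^{2N+1}G_J$, so $\sum_k\|g_k\|^2<\infty$.

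To obtain (18), multiply the inequalities (16) for the indices $i,\dots,k-1$, and use $K_s^{-1/2}\|g_j\|\le\Phi_j\le K_s^{1/2}\|g_j\|$. $\square$

The constants $K_s$ and $C_s$ depend only on $s$, $\kappa$ and $\mu$. The factor $K_s$ occurs once, however many iterations are performed.

**Corollary 3.4.** *Suppose that (H1)–(H3) hold.*

*(a) If $k^{-1}\sum_{j<k}\eta_j\to0$, then*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\bar r:=\limsup_{k\to\infty}\frac1k\sum_{j<k}(1-\theta_j)_+.$$
*If moreover $\bar r<1$, then $\{x_k\}$ converges to a stationary point $x^*$, and $\limsup\|x_k-x^*\|^{1/k}\le\bar r$.*

*(b) If $\eta_k\to0$ and $\theta_k\to\theta$, then*
$$\lim_{k\to\infty}\|g_k\|^{1/k}=(1-\theta)_+.$$
*In this case the convergence is R-superlinear if and only if $\theta\ge1$.*

*(c) If $\|B_k-H_k\|\to0$, then $\eta_k\to0$.*

**Proof.** (a) Apply the inequality of arithmetic and geometric means to the right side of (18) with $i=0$. This gives $\limsup\|g_k\|^{1/k}\le\bar r+1/s$ for every $s\ge1$. The statement on the iterates follows from $\|d_k\|\le\|g_k\|/m$.

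(b) The upper bound is (a). If $\theta<1$, the lower bound follows from the left side of (18), with $i$ so large that all factors are positive.

(c) By Theorem 3.3, $\Delta_k\to0$. Since $H$ is uniformly continuous on compact sets, $\eta_k'\to0$ and $\|B_{k+1}-B_k\|\to0$. $\square$

In particular, let (H1) hold, $q_k=-g_k$ and $B_k-H_k\to0$. Then the single condition $\liminf R_k>0$ implies that the iterates converge R-superlinearly. The next theorem verifies this condition near minimizers that need not be isolated.

**Theorem 3.5.** *Suppose that (H1) holds, $q_k=-g_k$ and $\|B_k-H_k\|\to0$. Let $x^*$ be a limit point of $\{x_k\}$ that is a local minimizer of $f$. Assume that, for some $\nu>0$,*
$$f(x)-f(x^*)\le\|g(x)\|^2/(2\nu)\quad\text{for all $x$ near }x^*.$$
*Then $\liminf R_k\ge\nu$, and $x_k\to x^*$ R-superlinearly.*

**Proof.** Let $x\to x^*$ with $g=g(x)\ne0$. Local minimality and Taylor's formula give
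$$f(x)-\frac{\|g\|^2}{2\nu}\le f(x^*)\le f\Big(x-\frac g\nu\Big)=f(x)-\frac{\|g\|^2}\nu+\frac{R_{H(x)}(g)+o(1)}{2\nu^2}\|g\|^2.$$
Hence $R_{H(x)}(g)\ge\nu-o(1)$.

Take $m=\nu/2$, $M=\|H(x^*)\|+\nu$ and $s=4$. There are $r>0$ and $k_0$ with the following property: if $k\ge k_0$ and $\|x_k-x^*\|\le r$, then $R_k\ge m$, (8) holds, and $C_4\eta_k\le1/4$. For such $k$ we have $\theta_k=1$, and Lemma 3.2 gives $\Phi_{k+1}\le\Phi_k/2$.

Choose $i\ge k_0$ with $\|x_i-x^*\|+2K_4\|g_i\|/m\le r$. By induction, for all $k\ge i$,
$$\|g_k\|\le K_42^{i-k}\|g_i\|,\qquad\|x_k-x_i\|\le2K_4\|g_i\|/m.$$
The steps are therefore summable, so $x_k\to x^*$ and $\liminf R_k\ge\nu$. Now (H2) and (H3) hold, and Corollary 3.4 applies. $\square$

## 4. Convergence rate analysis

For positive definite models, accuracy is needed only along the accepted steps. The next theorem assumes the Dennis–Moré condition [12], as [3, Theorem 4.1] does, but it does not require $q_k=-B_k^{-1}g_k$.

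**Theorem 4.1.** *Suppose that (H1)–(H3) hold, $B_k\succeq mI$ for all $k$, and $x_k\to x^*$, where $A=H(x^*)$ is positive semidefinite. If*

$$\|(B_k-A)d_k\|/\|d_k\|\to0,\tag{19}$$

*then*
$$(1-\limsup\theta_k)_+\le\liminf\|g_k\|^{1/k}\le\limsup\|g_k\|^{1/k}\le(1-\liminf\theta_k)_+.$$

**Proof.** By (19),

$$g_{k+1}=-\lambda_kd_k+o(\|g_k\|).\tag{20}$$

Since $R_k>0$ and $\delta_k\le\Delta_k$, (13) gives $t_k\ge1-\theta_k$. This proves the lower bound.

For the upper bound, note that $\theta_k\ge1/\kappa$, and fix $\theta$ with $0<\theta<\min\{1,\liminf\theta_k\}$. We claim that there is $c>0$ such that, for large $k$,

$$t_k\le1-\theta+c\|w_k\|^2.\tag{21}$$

This is trivial if $\lambda_k=0$. Let $\lambda_k>0$, and omit the index $k$ where convenient.

(i) *The first trial step is accepted.* By (13), (11) and Lemma 2.2,
$$t\le1-\theta_k+\frac{R-a}h\le1-\theta+\frac{2\bar h+M}{m^3}\|w\|^2.$$

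(ii) *The first trial step is rejected.* Since $t\le1$, it suffices to show that $\|w_k\|$ is bounded away from zero over all large $k$ of this kind.

Let $\hat\lambda$ be the multiplier of $\hat d$. Then $0\le\hat\lambda\le\lambda$, because $\|(B+\lambda I)^{-1}g\|$ decreases with $\lambda$. We have
$$-\frac g{\|d\|}=(a+\lambda)u+w=\frac{a+\lambda}{a+\hat\lambda}(B+\hat\lambda I)u-\frac{\lambda-\hat\lambda}{a+\hat\lambda}w.$$
Thus $\hat d$ is a positive multiple of $u-v$, where
$$v=\frac{\lambda-\hat\lambda}{a+\lambda}(B+\hat\lambda I)^{-1}w,\qquad\|v\|\le\frac{\|w\|}m.$$
If $w_k\to0$ along a subsequence, then (19) gives $R_{A-B_k}(\hat d_k)\to0$ along it. On the other hand, (10) gives $\mathrm{pred}\ge\frac12m\|\hat d\|^2$ for the first trial step. The first inequality in (17) then yields $R_{A-B_k}(\hat d_k)\ge(1-\mu)m-o(1)$. This contradiction proves (21).

By (19), $Au=au+w+o(1)$. Repeating the computation of (11) with $A$ in place of $B$, and using $A\succeq0$, we get
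$$R_A(g)-R_A(d)=\frac{(a+2\lambda)\|w\|^2+w^TAw}{h^2}+o(1)\ge\frac m{\bar h^2}\|w\|^2-o(1).$$
Put $\Psi(v)=\|v\|\exp(bR_A(v))$ and $\Psi(0)=0$, where $b=c\bar h^2/(m(1-\theta))$. This function is Lipschitz and comparable to $\|v\|$. By (21),
$$\frac{\Psi(-\lambda d)}{\Psi(g)}\le(1-\theta+c\|w\|^2)\exp\Big(-\frac{c\|w\|^2}{1-\theta}+o(1)\Big)\le1-\theta+o(1).$$
Together with (20), this gives $\Psi(g_{k+1})\le(1-\theta+o(1))\Psi(g_k)$. Hence $\limsup\|g_k\|^{1/k}\le1-\theta$. Letting $\theta$ increase to $\min\{1,\liminf\theta_k\}$ completes the proof. $\square$

The experiments in [3] use the BFGS update

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k},\qquad y_k=g_{k+1}-g_k.\tag{22}$$

We need two results of Byrd and Nocedal [13, Theorems 2.1 and 3.2]. They hold for $B_0\succ0$ and arbitrary vectors $d_k,y_k$ with $y_k^Td_k>0$.

**(BN1)** Suppose that $y_k^Td_k\ge m_0\|d_k\|^2$ and $\|y_k\|^2\le M_0\,y_k^Td_k$ for all $k$, with $m_0,M_0>0$. For each $\varphi\in(0,1)$ there is $\beta\ge1$ such that, for every $k$, at least $\varphi k$ indices $j<k$ satisfy $R_{B_j}(d_j)\ge1/\beta$ and $\|B_jd_j\|\le\beta\|d_j\|$.

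**(BN2)** If $\sum_k\|y_k-Ad_k\|/\|d_k\|<\infty$ for a symmetric $A\succ0$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and (19) holds.

**Theorem 4.2.** *Suppose that $H(x)\succeq m_0I$ on $\mathbb R^n$ with $m_0>0$, and that $H$ is Lipschitz near the minimizer $x^*$. Let $B_k$ be generated by (22) from any $B_0\succ0$. Let $q_k$ be any choice with $\theta_k\ge1$, for instance $q_k=-g_k$. Then, for every $x_0$ and every $N$, $x_k\to x^*$ R-superlinearly.*

**Proof.** The set $L(x_0)$ is compact and convex. Let $M_0$ bound $\|H\|$ at all points within distance $\operatorname{diam}L(x_0)/\rho$ of it. Then (BN1) applies. Taking traces in (22) gives $\|B_k\|\le\operatorname{tr}B_0+M_0k$.

Take $\varphi=1-1/(2N+2)$, and call the indices described in (BN1) *good*. For a good index $j$, again omitted from the notation,
$$1/\beta\le a\le\beta,\qquad\|w\|\le\beta,\qquad1/\beta\le h\le\beta+\lambda\le\beta^2(a+\lambda).$$
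We claim that

$$h\le C(j+1)^{1/3}\tag{23}$$

with $C$ independent of $j$. There are three cases.

(i) If $\lambda=0$, then $h\le\beta$.

(ii) If $\lambda>0$ and the first trial step is accepted, then $R/h=\theta_j\ge1$. By (11),
$$h\le R\le\beta+\beta^2(2h+\|B_j\|)/h^2,$$
which implies (23).

(iii) Otherwise $\lambda>0$, and a step $d'$ with radius $\|d\|/\rho$ was rejected. Its predicted reduction satisfies $\mathrm{pred}'\ge\mathrm{pred}_j\ge\lambda\|d\|^2$. Since $B_j\succ0$,
$$f(x_j+d')-f_j\le-\mathrm{pred}'+M_0\|d\|^2/(2\rho^2).$$
Rejection therefore gives $\lambda<M_0/(2(1-\mu)\rho^2)$, so $h$ is bounded by a constant. This proves (23).

For a good index we now have
$$\mathrm{pred}_j\ge\tfrac12(a+\lambda)\|d\|^2\ge\frac{\|g_j\|^2}{2\beta^2h},$$
$$f_{j+1}-f(x^*)\le\frac{\|g_{j+1}\|^2}{2m_0}\le\frac{(1+M_0\beta)^2}{2m_0}\|g_j\|^2.$$
Put $E_j=f_{l(j)}-f(x^*)$. By (7) and (23), there is $c>0$ such that, for every good $j$,
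$$\big(1+c(j+1)^{-1/3}\big)\big(f_{j+1}-f(x^*)\big)\le E_j.$$

Let $k=J(N+1)$. At most $J/2$ indices below $k$ are not good. Hence at least $J/2$ of the blocks $I_0,\dots,I_{J-1}$ consist of good indices only. Since $\{E_j\}$ is nonincreasing,
$$E_k\le E_0\,(1+ck^{-1/3})^{-J/2}.$$
Thus $E_k=O(\exp(-c'k^{2/3}))$ for some $c'>0$.

Because $\frac12m_0\|x_k-x^*\|^2\le E_k$, we have $\sum_k\|x_k-x^*\|<\infty$. The Lipschitz continuity of $H$ shows that (BN2) applies with $A=H(x^*)$. So $B_k$ is bounded and uniformly positive definite, and (19) holds.

The upper bound in (H3) follows from (4), and the lower bound from $\theta_k\ge1$. Theorem 4.1 gives $\|g_k\|^{1/k}\to0$, and $\|x_k-x^*\|\le\|g_k\|/m_0$. $\square$

For exact Hessians we can describe the rate more precisely. The next theorem applies, in particular, in the situation of Theorem 3.5 when $B_k=H_k$ and $H$ is locally Lipschitz.

**Theorem 4.3.** *Suppose that (H1) holds, $H$ is locally Lipschitz, $B_k=H_k$, $q_k=-g_k$ and $\liminf R_k>0$. Then $\{x_k\}$ converges to a stationary point $x^*$, and $A=H(x^*)$ is positive semidefinite. Let $\alpha_1<\dots<\alpha_r$ be the distinct positive eigenvalues of $A$. One of the following alternatives holds.*

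*(a) $\|g_{k+1}\|=O(\|g_k\|^{3/2})$.*

*(b) The constraint is active, with $\lambda_k>0$, for all large $k$, and there are $i<j$ such that*
$$\lim_{k\to\infty}\Big(\frac{\|g_{k+1}\|}{\|g_k\|}\Big)^{1/k}=\Big(\frac{\alpha_i}{\alpha_j}\Big)^2,\qquad\lim_{k\to\infty}\|g_k\|^{1/k^2}=\frac{\alpha_i}{\alpha_j}.$$

*In both cases $\|g_{k+1}\|/\|g_k\|\to0$.*

**Proof.** Write $\gamma_k=\|g_k\|$. Assumptions (H2) and (H3) hold, and $\eta_k\to0$. We consider only large $k$, so we may suppose that $R_k\ge m$, $\theta_k=1$ and $d_k=\hat d_k$. Then $m\le h_k\le M$ and $\lambda_k\le2M$.

*Step 1: the limit.* By (18), for each $\sigma\in(0,1)$ there is $K\ge1$ such that

$$\gamma_{k+\ell}\le K\sigma^\ell\gamma_k\qquad\text{for all large $k$ and all }\ell\ge0.\tag{24}$$

Hence $x_k\to x^*$ and $\|x_k-x^*\|=O(\gamma_k)$. It follows that

$$H_k=A+O(\gamma_k),\qquad g_k=A(x_k-x^*)+O(\gamma_k^2),\qquad g_{k+1}=-\lambda_kd_k+O(\gamma_k^2).\tag{25}$$

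In particular, $\gamma_{k+1}/\gamma_k=\lambda_k/h_k+O(\gamma_k)$. Since $\gamma_k^{1/k}\to0$, we have $\liminf\lambda_k=0$. Then $H_k+\lambda_kI\succeq0$ gives $A\succeq0$.

*Step 2: the size of the multiplier.* We claim that

$$\frac{\|w_k\|^2}{2M}\le\lambda_k\le\frac{4M}{m^2}\|w_k\|^2.\tag{26}$$

If $\lambda>0$, then $h=R$, so $\lambda\le R-a$ by (10), and (11) gives the upper bound.

For the lower bound, note that $h\ge R$ in all cases. By (12), $a+\lambda\ge R^2/(R+\lambda)\ge R-\lambda$, that is, $R-a\le2\lambda$. Then (10) and (12) give
$$\|w\|^2\le(a+\lambda)(R-a)\le2M\lambda.$$

*Step 3: the two alternatives.* For a unit vector $v$, let $\operatorname{res}_B(v)=\min_{\zeta\in\mathbb R}\|(B-\zeta I)v\|$. This function is Lipschitz in $(B,v)$ for $\|B\|\le M$, and $\operatorname{res}_{H_k}(u_k)=\|w_k\|$. From $(H_k-a_kI)g_k/\gamma_k=-(H_k+\lambda_kI)w_k/h_k$ we get
$$\operatorname{res}_{H_k}(g_k/\gamma_k)\le3\kappa\|w_k\|.$$

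Suppose that $\lambda_k\ge\gamma_k^{1/2}$. By (25),

$$g_{k+1}/\gamma_{k+1}=-u_k+O(\gamma_k/\lambda_k).\tag{27}$$

The error term is $O(\gamma_k^{1/2})$, whereas (26) bounds $\|w_k\|$ below by a positive multiple of $\gamma_k^{1/4}$. Therefore, for large $k$,
$$3\kappa\|w_{k+1}\|\ge\operatorname{res}_{H_{k+1}}(g_{k+1}/\gamma_{k+1})\ge\tfrac12\|w_k\|.$$
By (26), there is thus a constant $c\in(0,1)$ such that, for large $k$, the inequality $\lambda_k\ge\gamma_k^{1/2}$ implies $\lambda_{k+1}\ge c\lambda_k$.

Apply (24) with $\sigma=c^2$. If $\lambda_k<(K\gamma_k)^{1/2}$ for all large $k$, then (25) gives (a). Otherwise $\lambda_k\ge(K\gamma_k)^{1/2}$ for some sufficiently large $k$, and by induction

$$\lambda_{k+\ell}\ge c^\ell\lambda_k\ge\gamma_{k+\ell}^{1/2}\qquad\text{for all }\ell\ge0.\tag{28}$$

We assume (28) from now on. In particular, $\lambda_k>0$ and $h_k=R_k$.

*Step 4: alignment of the steps.* Call a sequence $\varepsilon_k$ *negligible* if $\|\varepsilon_k\|^{1/k}\to0$, and write $\doteq$ for equality up to a negligible term. By (28), $\gamma_k/\lambda_k$ is negligible, but $\lambda_k$ is not.

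By (27) and (10), $R_{k+1}\doteq a_k\le R_k-\lambda_k$. Negligible sequences are summable, so $R_k$ converges and $\lambda_k\to0$. By (26), $w_k\to0$. Hence $\lim R_k$ is a positive eigenvalue $\alpha_i$ of $A$, and $(A-\alpha_iI)u_k\to0$.

Let $P_0$ be the orthogonal projector onto $\ker A$, let $P_j$ be the spectral projector for $\alpha_j$, and put $p_k^j=\|P_ju_k\|$. Then $p_k^i\to1$. By (25) and (27), $p_k^0\doteq0$ and
$$(A+\lambda_kI)u_k\doteq-R_kg_k/\gamma_k\doteq R_ku_{k-1}.$$
Consequently, for $j\ge1$,
$$p_k^j=b_k^jp_{k-1}^j+\varepsilon_k^j,\qquad b_k^j=\frac{R_k}{\alpha_j+\lambda_k}\to\frac{\alpha_i}{\alpha_j},$$
where $\varepsilon_k^j$ is negligible.

Let $\Pi_k$ be the product of the factors $b_\ell^j$ from a fixed large index up to $k$. Then $\Pi_k^{1/k}\to\alpha_i/\alpha_j$. The sequence $p_k^j/\Pi_k$ has the negligible increments $\varepsilon_k^j/\Pi_k$, so it converges. If its limit is nonzero, then $(p_k^j)^{1/k}\to\alpha_i/\alpha_j$. If its limit is zero, it equals minus the tail of a negligible series, and $p_k^j$ is negligible. For $j<i$ only the second case is possible, because $p_k^j\le1$.

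Finally, $\|w_k\|\doteq\operatorname{res}_A(u_k)$. Since $p_k^i\to1$, the quantity $\operatorname{res}_A(u_k)^2$ lies between two positive multiples of $\sum_{j\ne i}(p_k^j)^2$. As $\lambda_k$ is not negligible, (26) shows that $p_k^j$ is not negligible for some $j>i$. For the least such $j$ we obtain $\lambda_k^{1/k}\to(\alpha_i/\alpha_j)^2$.

This gives the first limit in (b). The second follows by summing logarithms. $\square$

## 5. Examples

In this section $q_k=-g_k$.

**Example 5.1** (the constraint is always active). Let $f(x)=\frac12x^TAx$, where $A\succ0$ has condition number $\kappa_A$. Let $B_k=A$, and suppose that $g_0\neq0$ is not an eigenvector of $A$.

Every first trial step is accepted, and $g_{k+1}=\lambda_k(A+\lambda_kI)^{-1}g_k$. By (26), $\lambda_k=0$ would force $g_k$ to be an eigenvector. Induction therefore shows that $\lambda_k>0$ for all $k$, so the Newton step is never taken.

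Since $a_k=R_{k+1}$ and $h_k=R_k$, (13) gives
$$\frac{\|g_{k+1}\|}{\|g_k\|}\le1-\frac{R_{k+1}}{R_k}\le\ln\frac{R_k}{R_{k+1}}.$$
By the inequality of arithmetic and geometric means,
$$\|g_k\|\le\Big(\frac{\ln\kappa_A}k\Big)^k\|g_0\|\qquad(k\ge1).$$

Let $\alpha_i<\alpha_j$ be the two smallest eigenvalues whose eigenspaces are not orthogonal to $g_0$. The quotient $\|P_ig_k\|/\|g_k\|$ is nondecreasing. Each step multiplies $\|P_jg_k\|/\|P_ig_k\|$ by $(\alpha_i+\lambda_k)/(\alpha_j+\lambda_k)\ge\alpha_i/\alpha_j$. By (26), $\lambda_k$ is not negligible, and alternative (b) of Theorem 4.3 holds with this pair.

Thus every pair $i<j$ occurs. Moreover, the quadratic rate of [3, Theorem 4.2] does not extend to $q_k=-g_k$. If (2) were solved only by the Cauchy point, this iteration would be steepest descent with exact line search, so the accuracy of the subproblem solver matters.

**Example 5.2** (R-superlinear cannot be replaced by Q-superlinear in Corollary 3.4 and Theorem 4.1). Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1,2)$, and proceed in stages $J=1,2,\dots$. Each stage starts from a gradient whose two components have equal nonzero modulus.

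In stage $J$, first take $J$ steps with $B_k=A$. Here $0<\lambda_k\le1$, so afterwards the ratio $\epsilon=|g^{(2)}/g^{(1)}|$ of the components satisfies $0<\epsilon\le(2/3)^J$.

Then take one step with the symmetric matrix $B_k$ that has $g_k$ as an eigenvector with eigenvalue $b=(1+2\epsilon)/(1+\epsilon)$, and whose other eigenvalue is $2$. The step is $-g_k/b$. It is accepted, because $R_A(g_k)\le b$. Both components of the new gradient $g_k-Ag_k/b$ have modulus $\epsilon|g^{(1)}|/((1+\epsilon)b)$, so the next stage can begin.

We have $B_k\to A$ and $\theta_k=1$. However, by scaling and symmetry, the first step of every stage has the same positive ratio $\|g_{k+1}\|/\|g_k\|$.

**Example 5.3** (the upper bound in (H3) cannot be omitted). Let $n=1$, $f(x)=x^2/2$, $x_0=1$ and $N\ge1$. With $\epsilon_j=2^{-j-2}$, take
$$B_{2j}=\frac1{1-\epsilon_j},\qquad B_{2j+1}=\frac{\epsilon_j}{1-\epsilon_j}.$$
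Conditions (H1), (H2) and (3) hold. The first trial step is $-g_k/B_k$, and it gives
$$x_{2j+1}=\epsilon_jx_{2j},\qquad x_{2j+2}=-(1-2\epsilon_j)x_{2j}.$$

Both steps are accepted. At iteration $2j$,
$$f_{2j}-f_{2j+1}=(1+\epsilon_j)\,\mathrm{pred}_{2j}.$$
At iteration $2j+1$,
$$f_{l(2j+1)}-f_{2j+2}\ge f_{2j}-f_{2j+2}=2\epsilon_j(1-\epsilon_j)x_{2j}^2=4\,\mathrm{pred}_{2j+1}.$$
Nevertheless, $|g_{2j}|\to\prod_{i\ge0}(1-2\epsilon_i)>0$. Thus [3, Theorem 3.4] needs an additional hypothesis, such as (H3), when $N\ge1$.

## 6. Conclusions

Under (H1)–(H3) and with exact subproblem solutions, the global convergence of Algorithm 2.1 is described by the two-sided estimate (18). When the model errors vanish and $\theta_k\to\theta$, the R-factor is exactly $(1-\theta)_+$. It does not depend on the conditioning of the problem or on the memory $N$.

In this setting the Cauchy length is the threshold for superlinear convergence, and the trust region need not become inactive. For uniformly convex functions with Lipschitz Hessian near the solution, both BFGS variants considered in [3] converge R-superlinearly when (2) is solved exactly. We have not determined how much inexactness in the subproblem solutions these rates can tolerate.
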